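\documentclass[aps,pre]{revtex4}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{dsfont}

\DeclareMathOperator{\atanh}{atanh}
\DeclareMathOperator{\diag}{diag}
\newcommand{\eq}[1]{\begin{align}#1\end{align}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\FB}{F_{\rm Bethe}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Bounding the Ordered Modes of Ising Ferromagnets with the Bethe Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Bethe Hessian is the Hessian of an approximation to the free energy of an Ising model, and its negative eigenvalues are commonly read as phase transitions of that model. We ask how it compares with the Hessian of the exact free energy, which is the inverse of the zero-field susceptibility matrix $\chi$. We prove that for every ferromagnet on every finite graph, and at every temperature, $\chi^{-1}$ dominates the Bethe Hessian as a quadratic form. More generally, the error of the Bethe free energy is largest at zero magnetization. At high temperature we also bound the difference of the two Hessians from above by a diagonal matrix of loop weights. Finally, for a fixed uniform coupling on graphs with $n$ vertices and maximum degree $n^{o(1)}$, we show that $\chi$ has at most as many eigenvalues of order $n$ as the Bethe Hessian has negative eigenvalues. The degree condition cannot be relaxed, and the two numbers can differ.
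\end{abstract}

\maketitle

The Bethe Hessian of a graph with adjacency matrix $A$ and degree matrix $D$ is
\eq{\label{BH}
H(r)=(r^2-1)\mathds{1}-rA+D\, .}
Saade, Krzakala and Zdeborov\'a \cite{SKZ14} proposed to cluster a graph using the eigenvectors of its negative eigenvalues. Their predictions for the sparse stochastic block model (SBM) have since been largely confirmed \cite{SZ,DM}. The proposal was motivated by the Ising model with coupling $\atanh(1/r)$ on each edge. Up to a positive factor, $H(r)$ is the Hessian of the Bethe approximation to the free energy of this model at zero magnetization. A negative eigenvalue is then interpreted as a phase transition, and its eigenvector as the direction of the new order.

This interpretation is not obviously a statement about the Ising model. The Bethe approximation is exact only on trees. Moreover, the algorithm works well below the temperature of the first instability, where the paramagnetic point no longer describes the system. The Ising model does have an exact free energy, whose Hessian at zero magnetization is the inverse of the susceptibility matrix $\chi_{ij}=\langle x_ix_j\rangle$. Its ordered modes are the eigenvectors of $\chi$ whose eigenvalues are proportional to the number $n$ of vertices. How are the two Hessians related, on an arbitrary graph and at an arbitrary temperature? What do the negative eigenvalues of one say about the ordered modes of the other?

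The closest result we know is that, for ferromagnets, the inverse of the Bethe Hessian bounds $\chi$ entry by entry \cite{Fisher,SKZ17}. It requires a temperature so high that there is no negative eigenvalue. It therefore stops where spectral clustering starts.

In this contribution we show that, for ferromagnets, the exact Hessian dominates the Bethe Hessian in the order of quadratic forms, with no condition on the graph or on the temperature. This is the infinitesimal form of an inequality between the two free energies that holds for all magnetizations. From the latter we deduce that, for a fixed uniform coupling and maximum degree $n^{o(1)}$, each ordered mode requires its own negative eigenvalue of $H(r)$. No tree-likeness and no spectral gap are assumed. We also show that the converse is false.

The paper is organized as follows. Sec.~\ref{sec:results} states the results. In Sec.~\ref{sec:derivation} we relate them to earlier work and derive the comparison of the two free energies and of the two Hessians. In Sec.~\ref{sec:spectrum} we study the spectrum of $\chi$. Sec.~\ref{sec:examples} contains applications and the examples that delimit the results.

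\section{Bounds based on the Bethe Hessian matrix}
\label{sec:results}

Let $\mathcal{G}=(V,E)$ be a finite simple graph with $n$ vertices. We write $\partial i$ for the set of neighbors of $i$ and $d_i$ for its degree. Each edge carries a finite coupling $J_e\ge0$, and $u_e=\tanh J_e$. For fields $h\in\mathbb{R}^V$, the Ising model has partition function
\eq{Z(h)=\sum_{x\in\{\pm1\}^V}\exp\Big(\sum_{(ij)\in E}J_{ij}x_ix_j+\sum_i h_ix_i\Big)}
and expectation $\langle\cdot\rangle_h$. We omit $h$ when it vanishes. The matrix $\chi=\langle xx^T\rangle$ is positive definite. We write $M\succeq M'$ when $M-M'$ is positive semidefinite.

The exact free energy at magnetization $m\in(-1,1)^V$ is
\eq{F(m)=\max_h\,[\,h\cdot m-\ln Z(h)\,]\, .}
The maximum is attained at the unique $h(m)$ such that $\langle x\rangle_{h(m)}=m$, which is smooth in $m$ and $J$. By standard Legendre duality,
\eq{\label{legendre}
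\nabla^2F(0)=\chi^{-1}\, ,\qquad \frac{\partial F(m)}{\partial J_{ij}}=-\langle x_ix_j\rangle_{h(m)}\, .}

Let $\psi(m_1)$ be the function $F$ for a single spin, and let $\phi(J;m_1,m_2)$ be the function $F$ for two spins with coupling $J$. The Bethe free energy, once minimized over its pair moments, is
\eq{\label{FB}
\FB(m)=\sum_{(ij)\in E}\phi(J_{ij};m_i,m_j)+\sum_i(1-d_i)\,\psi(m_i)\, .}
Its Hessian at $m=0$ is
\eq{\label{cH}
\cH=\mathds{1}+\sum_{e\in E}\cH_e(u_e)\, ,\qquad
\cH_e(u)=\begin{pmatrix}1&u\\u&1\end{pmatrix}^{-1}-\begin{pmatrix}1&0\\0&1\end{pmatrix},}
where $\cH_e$ acts on the two endpoints of $e$. This is the weighted Bethe Hessian of \cite{SKZ14}. When all $u_e$ equal $1/r$, it is $H(r)/(r^2-1)$. An edge with $J_e=0$ can be deleted without changing $F$ or $\FB$.

Our first result says that the Bethe approximation is worst at the paramagnetic point.

\begin{theorem}\label{thm:free}
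Let $\Delta=\FB-F$. For every ferromagnet and every $m\in(-1,1)^V$,
\eq{\label{free}
0\le\Delta(m)\le\Delta(0)\, .}
Moreover, $\Delta(0)-\Delta(m)$ is a nondecreasing function of each coupling.
\end{theorem}

The left inequality is known, see Sec.~\ref{sec:known}. The new statements are the right inequality and the monotonicity.

By the high temperature expansion, $e^{\Delta(0)}=Z(0)/(2^n\prod_e\cosh J_e)$ is the total weight of the subgraphs in which all degrees are even. Define as usual $\ln Z_{\rm Bethe}(h)=\sup_m[h\cdot m-\FB(m)]$. Then \eqref{free} gives, for fields of arbitrary signs,
\eq{\label{ratio}
1\le\frac{Z(h)}{Z_{\rm Bethe}(h)}\le\sum_{S\subset E\ {\rm even}}\ \prod_{e\in S}u_e\, .}
The upper bound is attained at $h=0$ whenever $m=0$ minimizes $\FB$.

The second result compares the Hessians. Let ${\rm B}_u$ be the weighted non-backtracking matrix, $({\rm B}_u)_{i\to j,k\to l}=\delta_{jk}(1-\delta_{il})u_{kl}$, and let $\rho({\rm B}_u)$ be its spectral radius.

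\begin{theorem}\label{thm:hess}
For every ferromagnet, the matrix $\Sigma=\chi^{-1}-\cH$ has the following properties.
\begin{enumerate}
\item[(i)] $\Sigma\succeq0$, and $\Sigma$ is nondecreasing in each coupling for the order $\succeq$.
\item[(ii)] If $\rho({\rm B}_u)<1$, then with $u_*=\max_eu_e$ and $\Lambda_v=\exp(2\sum_{j\in\partial v}J_{vj})$,
\eq{\label{upper}
\Sigma\preceq\frac1{1-u_*}\diag\Big(\Lambda_v\big[(\cH^{-1})_{vv}-1\big]\Big)\, .}
\end{enumerate}
\end{theorem}

Since $\chi_{vv}=1$, the number $(\cH^{-1})_{vv}-1$ is an error of the approximation $\chi\approx\cH^{-1}$ that can be computed without knowing $\chi$. Part (ii) says that these $n$ numbers control the error in every direction.

Denote by $\lambda_1\ge\dots\ge\lambda_n$ the eigenvalues of $\chi$, and by $\mu_1\le\dots\le\mu_n$ those of $\cH$. Part (i) gives $\lambda_{k+1}\le1/\mu_{k+1}$ whenever $\mu_{k+1}>0$. This is of no use if $\mu_{k+1}$ is zero or very small. That case matters, because the regularizer of \cite{SKZ14} is chosen to make the bulk of the spectrum touch zero. The third result needs only the sign of $\mu_{k+1}$.

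\begin{theorem}\label{thm:count}
For every $r>1$ there is $a(r)>0$ with the following property. Let $\mathcal G$ have maximum degree at most $d$, where $d\ge2$, and let $u_e=1/r$ on all edges. If $H(r)$ has $k$ negative eigenvalues, then
\eq{\label{count}
\lambda_{k+1}\le 2\,n^{1-a(r)/\ln d}\, .}
In particular, $\lambda_{k+1}=o(n)$ when $r$ is fixed and $d=n^{o(1)}$.
\end{theorem}

\section{Derivation and relation to previous works}
\label{sec:derivation}

\subsection{Relation with known inequalities}
\label{sec:known}

The bound $Z\ge Z_{\rm Bethe}$ for ferromagnets in arbitrary fields was conjectured in \cite{SWW} and proved by Ruozzi \cite{Ruozzi}. It is equivalent to $\Delta\ge0$, which we recover along the way.

Building on Fisher \cite{Fisher}, Saade, Krzakala and Zdeborov\'a \cite[Theorem 2.2 and Corollary 2.3]{SKZ17} showed that if $\rho({\rm B}_u)<1$, then
\eq{\label{walks}
\chi_{ij}\le(\cH^{-1})_{ij}=\sum_{\omega:\,i\to j}\ \prod_{e\in\omega}u_e\, .}
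The sum runs over non-backtracking walks and includes the empty walk when $i=j$. This implies $\lambda_1\le1/\mu_1$, but an entrywise inequality does not compare the other eigenvalues.

The spectral conditions of \cite{BB,EKZ} allow couplings of both signs but are also confined to high temperature. The classical quadratic form bound on $\chi$ that holds at all temperatures is the infrared bound \cite{FSS}, whose proof relies on reflection positivity. On a lattice, Theorem~\ref{thm:hess} does not recover that bound at small momenta.

Our main input is the following inequality of Ding, Song and Sun \cite[Corollary 1.3]{DSS}. For every ferromagnet, every $h\in\mathbb R^V$ and all $i,j$,
\eq{\label{DSS}
0\le\langle x_ix_j\rangle_h-\langle x_i\rangle_h\langle x_j\rangle_h\le\chi_{ij}\, .}
The left half is the FKG inequality \cite{FKG}. The right half has been used to bound the largest eigenvalue of the covariance in a field \cite{BD}, and to bound effective couplings between two spins \cite{planar}. We apply it while varying the couplings at fixed magnetization, a device that goes back to Plefka \cite{Plefka} and to Georges and Yedidia \cite{GY}.

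\subsection{Error of the Bethe free energy}
\label{sec:error}

A positive distribution $p$ on two spins has the form $p(x_1,x_2)\propto\exp(Kx_1x_2+g_1x_1+g_2x_2)$, with effective coupling
\eq{\label{K}
K=\frac14\ln\frac{p_{++}\,p_{--}}{p_{+-}\,p_{-+}}\, .}
It can also be written as $p=(1+m_1x_1+m_2x_2+\xi x_1x_2)/4$. At fixed $m_1,m_2$, the right side of \eqref{K} increases strictly from $-\infty$ to $+\infty$ with $\xi$. This defines a function $\xi(K;m_1,m_2)$, with $\xi(K;0,0)=\tanh K$. By \eqref{legendre}, $\partial_J\phi(J;m_1,m_2)=-\xi(J;m_1,m_2)$.

\begin{lemma}\label{lem:xi}
$0<\partial_K\xi(K;m_1,m_2)\le\partial_K\tanh K$.
\end{lemma}

\begin{proof}
Differentiating \eqref{K} gives $\partial_K\xi=16/\sum_xp(x)^{-1}$. Put $s=\sqrt{p_{++}p_{--}}$ and $t=\sqrt{p_{+-}p_{-+}}$, so that $s/t=e^{2K}$. By the inequality of arithmetic and geometric means,
\[
\sum_x\frac1{p(x)}=\sum_xp(x)\sum_x\frac1{p(x)}\ge(2s+2t)\Big(\frac2s+\frac2t\Big)=16\cosh^2K\, .\qedhere
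\]
\end{proof}

For $e=(ij)$, let $K_e(h)$ be the effective coupling of the law of $(x_i,x_j)$ under $\langle\cdot\rangle_h$.

\begin{lemma}\label{lem:K}
$J_e\le K_e(h)\le K_e(0)=\atanh\chi_{ij}$ for every $h\in\mathbb R^V$.
\end{lemma}

\begin{proof}
The difference $K_e(h)-J_e$ is the effective coupling in the model with $J_e$ set to zero. It has the sign of the covariance $4(p_{++}p_{--}-p_{+-}p_{-+})$ in that model, which is nonnegative by \eqref{DSS}.

For the upper bound, replace $h_i$ and $h_j$ by $h_i-g_1$ and $h_j-g_2$. This leaves $K_e(h)$ unchanged and makes the law of the pair proportional to $\exp(K_e(h)x_ix_j)$. The covariance is then $\tanh K_e(h)$, and \eqref{DSS} bounds it by $\chi_{ij}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Under $\langle\cdot\rangle_{h(m)}$, the pair $(x_i,x_j)$ has means $m_i,m_j$ and effective coupling $K_e(h(m))$. By \eqref{legendre} and \eqref{FB},
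\eq{\frac{\partial\Delta(m)}{\partial J_e}=\xi\big(K_e(h(m));m_i,m_j\big)-\xi(J_e;m_i,m_j)\, .}
Lemmas~\ref{lem:xi} and \ref{lem:K} then give
\eq{0\le\frac{\partial\Delta(m)}{\partial J_e}\le\tanh K_e(h(m))-\tanh J_e\le\tanh K_e(0)-\tanh J_e=\frac{\partial\Delta(0)}{\partial J_e}\, .}
This proves the monotonicity. When all couplings vanish, $\Delta$ is identically zero, so \eqref{free} follows by integration.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hess}(i)]
The smooth function $m\mapsto\Delta(0)-\Delta(m)$ vanishes at $0$ and has Hessian $\Sigma$ there. Let $0\le J'\le J$ edge by edge, and use primes for the model with couplings $J'$. By Theorem~\ref{thm:free}, the difference between the functions for $J$ and for $J'$ has a minimum at $0$. Hence $\Sigma\succeq\Sigma'$, that is,
\eq{\label{mono}
\chi^{-1}-\chi'^{-1}\succeq\cH-\cH'\, .}
The choice $J'=0$ gives $\Sigma\succeq0$.
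\end{proof}

\subsection{Relation with non-backtracking walks}

We now prove Theorem~\ref{thm:hess}(ii). The idea is to add the edges one at a time and to use \eqref{mono} to localize the effect of each one. For $U\subset V$, let $\chi^U$ be the susceptibility matrix of the model induced on $U$, extended by zeros when an $n\times n$ matrix is needed.

\begin{lemma}\label{lem:local}
For every ferromagnet and every nonempty $\cC\subset V$, with $(\chi_{\cC\cC})^{-1}$ extended by zeros,
\[
\chi^{-1}\big(\chi-\chi^{V\setminus\cC}\big)\chi^{-1}\preceq(\chi_{\cC\cC})^{-1}\preceq\diag(\Lambda_v\mathds 1_{v\in\cC})\, .
\]
\end{lemma}

\begin{proof}
Put $U=V\setminus\cC$, and obtain $J'$ by setting to zero all couplings that touch $\cC$. The $UU$ block of $\cH-\cH'$ is diagonal and nonnegative, so \eqref{mono} gives $(\chi^{-1})_{UU}\succeq(\chi^U)^{-1}$ on $\mathbb R^U$. Inverting, and using the Schur complement formula, we get
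\[
\chi^U\succeq\chi-\chi_{V\cC}(\chi_{\cC\cC})^{-1}\chi_{\cC V}\, .
\]
Conjugation by $\chi^{-1}$ gives the first inequality.

In the random cluster representation \cite{Grimmett}, $\chi$ is the expectation of $\sum_S\mathbf 1_S\mathbf 1_S^T$, where $S$ runs over the clusters. Each edge is closed with conditional probability at least $e^{-2J_e}$, so $v$ is isolated with probability at least $1/\Lambda_v$. Keeping only the isolated vertices gives $\chi\succeq\diag(1/\Lambda_v)$, which implies the second inequality.
\end{proof}

\begin{lemma}\label{lem:edge}
Consider a ferromagnet with susceptibility $\chi_0$, and add a new edge $e=(ij)$ with $\tanh J_e=u$. Let $\Lambda_v$ refer to the model with the new edge. Then the increase of $\Sigma$ is at most
\[
\frac{2u}{1-u}\diag\big(\Lambda_v\,(\chi_0)_{iv}(\chi_0)_{vj}\big)\, .
\]
\end{lemma}

\begin{proof}
Let $w=(\chi_0)_{ij}$ and $T=\langle x_ix_j\,xx^T\rangle$, both computed without the new edge. When the edge has strength $\tanh J_e=s\in[0,u]$, the susceptibility is
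\eq{\label{chis}\chi_s=(\chi_0+sT)/(1+sw)\, .}

We first express $T$ through random currents, assuming $w>0$. A current gives each edge an integer $\nu_e\ge0$ and has weight $\prod_eJ_e^{\nu_e}/\nu_e!$. Its sources are the vertices where the sum of the incident $\nu_e$ is odd. Let $\mathbf P^{ab}$ be the law of two independent currents with sources $\{a\}\triangle\{b\}$ and $\{i,j\}$. Write $\mathbf P$ and $\mathbf E$ when the first source set is empty. Let $\cC\supset\{i,j\}$ be the component of $i$ among the edges on which at least one current is positive. The switching lemma gives Aizenman's identity \cite{Aizenman}: for all $a,b\in V$,
\[
T_{ab}=w(\chi_0)_{ab}+(\chi_0)_{ai}(\chi_0)_{bj}+(\chi_0)_{aj}(\chi_0)_{bi}-2w(\chi_0)_{ab}\,\mathbf P^{ab}(a\in\cC)\, .
\]
The last term is read as zero if $(\chi_0)_{ab}=0$.

Given $\cC$, both currents vanish on the edges leaving $\cC$, so their weights factorize. If $a\notin\cC$, the sources $a,b$ affect only the factor outside $\cC$. Therefore $(\chi_0)_{ab}\mathbf P^{ab}(a\notin\cC)=N_{ab}$, where $N=\mathbf E[\chi_0^{V\setminus\cC}]$. With $X=\delta_i\delta_j^T+\delta_j\delta_i^T$, we obtain
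\eq{\label{T}
T=\chi_0X\chi_0-w\chi_0+2wN\, ,\qquad w\,\mathbf P(v\in\cC)=(\chi_0)_{iv}(\chi_0)_{vj}\, .}
The second identity is the diagonal of the first. If $w=0$, then $i$ and $j$ belong to independent components, and \eqref{T} holds with $\cC=\{i,j\}$.

Next we separate the two spins $x_i,x_j$ from the others. Let $\iota$ be the $n\times2$ matrix with columns $\delta_i,\delta_j$, and let $\Gamma_s=\iota^T\chi_s\iota$. The conditional mean of $x$ given $(x_i,x_j)$ does not depend on $s$. It is an odd function of two spins, hence linear, say equal to $R\,\iota^Tx$. Thus $\chi_s\iota=R\Gamma_s$. With $\Pi=\mathds 1-R\iota^T$, we have
\eq{\label{split}
\chi_s=R\Gamma_sR^T+S_s\, ,\qquad S_s=\Pi\chi_s\Pi^T\, .}
Since $\Pi\chi_0\iota=0$ and $N\iota=0$, equations \eqref{chis} and \eqref{T} give
\[
S_s-N=\frac{1-sw}{1+sw}(S_0-N)\, ,\qquad\text{so that}\qquad \frac{dS_s}{ds}=-\gamma\,(S_s-N)\, ,\quad\gamma=\frac{2w}{1-s^2w^2}\, .
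\]
We differentiate \eqref{split} and use $\chi_s^{-1}R=\iota\Gamma_s^{-1}$ to find
\eq{\label{dSigma}
\frac{d\Sigma}{ds}=\gamma\,\chi_s^{-1}(\chi_s-N)\chi_s^{-1}+\iota\Big[\frac{d}{ds}\big(\Gamma_s^{-1}-\cH_e(s)\big)-\gamma\,\Gamma_s^{-1}\Big]\iota^T\, .}

Let $W=\diag(\Lambda_v\mathbf P(v\in\cC))$. Because $i,j\in\cC$, we have $\chi_0^{V\setminus\cC}=\chi_s^{V\setminus\cC}$. Lemma~\ref{lem:local} therefore gives
\[
\chi_s^{-1}(\chi_s-N)\chi_s^{-1}\preceq W\qquad\text{and}\qquad\iota\Gamma_s^{-1}\iota^T\preceq W\, .
\]
The $2\times2$ matrices $\Gamma_s^{-1}$ and $\frac d{ds}(\Gamma_s^{-1}-\cH_e(s))$ have eigenvectors $(1,\pm1)$, with respective eigenvalues
\[
\frac{1+sw}{(1\pm s)(1\pm w)}\qquad\text{and}\qquad\frac{2w}{(1\pm s)^2(1\pm w)}\, .
\]
The bracket in \eqref{dSigma} is thus at most $(\gamma'-\gamma)\Gamma_s^{-1}$, where $\gamma'=2w/[(1-s)(1+sw)]\ge\gamma$. Hence
\[
\frac{d\Sigma}{ds}\preceq\gamma'W\preceq\frac{2w}{1-u}\,W\, .
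\]
We conclude by integrating over $s$ and using the second identity in \eqref{T}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hess}(ii)]
Add the edges $e_1,e_2,\dots$ in any order, starting from the empty graph, for which $\Sigma=0$. Write $e_t=(i_tj_t)$, and let $\chi^{(t)}$ be the susceptibility just before $e_t$ is added. By Lemma~\ref{lem:edge}, it suffices to show that for every $v$,
\[
\sum_t2u_{e_t}\,\chi^{(t)}_{vi_t}\chi^{(t)}_{j_tv}\le(\cH^{-1})_{vv}-1\, .
\]
Apply \eqref{walks} to the graph with edges $e_1,\dots,e_{t-1}$. The $t$-th term is then at most the total weight of the non-backtracking walks from $v$ to $v$ that cross $e_t$ exactly once, in either direction, and otherwise use only earlier edges. These sets of walks are disjoint for different $t$, and they do not contain the empty walk. The equality in \eqref{walks} completes the proof.
\end{proof}

\section{The spectrum of the susceptibility matrix}
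\label{sec:spectrum}

We begin with the case where the Bethe Hessian has a gap above zero. The overlaps of the spins with its lowest eigenvectors then account for all large fluctuations of linear observables.

\begin{corollary}\label{cor:gap}
For every ferromagnet, $\mu_k\le1/\lambda_k$ for all $k$. Suppose that $\mu_{k+1}>0$, and let $\mathcal W$ be spanned by the first $k$ eigenvectors of $\cH$. Then for every $f\in\mathbb R^V$ there is $g\in\mathcal W$ such that
\[
\big\langle(f\cdot x-g\cdot x)^2\big\rangle\le\|f\|^2/\mu_{k+1}\, .
\]
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:hess}(i) and the min-max principle. For the second, choose $g\in\mathcal W$ to minimize $v=(f-g)^T\chi(f-g)$. Then $m=\chi(f-g)$ is orthogonal to $\mathcal W$, and $v=f\cdot m=m^T\chi^{-1}m\ge\mu_{k+1}\|m\|^2$. Hence $v^2\le\|f\|^2\|m\|^2\le\|f\|^2v/\mu_{k+1}$.
\end{proof}

Without a gap, we go to fourth order. The exact free energy is almost flat along an ordered mode, so by Theorem~\ref{thm:free} the Bethe free energy cannot rise much in that direction. We will see that if its quadratic term is not negative, then its quartic term forces it to rise.

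\begin{proof}[Proof of Theorem~\ref{thm:count}]
Let $u=1/r$. The letter $C$ denotes positive constants that depend only on $r$ and may change from line to line. We have $k<n$ because $\cH$ has positive trace. Since $\chi$ has trace $n$, we can write $\lambda_{k+1}=\epsilon n$ with $0<\epsilon\le1$.

\emph{Step 1: a flat direction.} In the span of the first $k+1$ eigenvectors of $\chi$, choose $f$ orthogonal to the negative eigenvectors of $\cH$, with $f^T\chi^{-1}f=1$. Let $Y=x\cdot\chi^{-1}f$. Then $\langle Y^2\rangle=1$ and $\langle xY\rangle=f$. Also $\|\chi^{-1}f\|^2\le1/(\epsilon n)$, so $|Y|\le\epsilon^{-1/2}$. We record that
\eq{\label{f}
\|f\|^2\ge\epsilon n\, ,\qquad|f_i|\le1\, ,\qquad0\le f^T\cH f\le1\, ,\qquad\|\cH f\|^2\le Cd\, .}
The second bound is the Cauchy--Schwarz inequality, and the third uses Theorem~\ref{thm:hess}(i). For the fourth, $f$ lies in the nonnegative spectral subspace of $\cH$, so $\|\cH f\|^2\le\|\cH\|\,f^T\cH f$, and $\|\cH\|\le Cd$.

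Let $0<t\le\sqrt\epsilon/2$. Then $1+tY$ is a probability density with respect to the zero-field measure, and its magnetization is $tf$. Theorem~\ref{thm:free} and the Gibbs variational principle give
\eq{\label{flat}
\FB(tf)-\FB(0)\le F(tf)-F(0)\le\big\langle(1+tY)\ln(1+tY)\big\rangle\le t^2\, .}

\emph{Step 2: the quartic term.} For each edge $e=(ij)$, define
\eq{\label{theta}
\theta_{i\to j}=\frac{f_i-uf_j}{1-u^2}\, ,\qquad\pi_e=\theta_{i\to j}\,\theta_{j\to i}\, .}
These numbers are bounded by $C$, and $f_i=\theta_{i\to j}+u\theta_{j\to i}$. By \eqref{cH},
\eq{\label{Hf}
(\cH f)_i=(1-d_i)f_i+\sum_{j\in\partial i}\theta_{i\to j}=f_i-u\sum_{j\in\partial i}\theta_{j\to i}\, .}

The coefficient of $t^4$ in $\psi(tf_i)$ is $f_i^4/12$. Up to a constant, $\phi$ is the Legendre transform of the even function
\[
\ln\cosh h_1+\ln\cosh h_2+\ln(1+u\tanh h_1\tanh h_2)\, .
\]
The quartic term of $\phi$ is therefore minus the quartic term of this function, evaluated at the fields given by linear response. For the magnetizations $(tf_i,tf_j)$, these fields are $(ty,tz)$ with $y=\theta_{i\to j}$ and $z=\theta_{j\to i}$. Twelve times the coefficient of $t^4$ in $\phi$ is thus
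\[
y^4+z^4+4uyz(y^2+z^2)+6u^2y^2z^2=yf_i^3+zf_j^3+u(1-u^2)\,yz\,(y^2+z^2)\, .
\]
We sum these terms as in \eqref{FB} and use \eqref{Hf}. The coefficient $Q$ of $t^4$ in $\FB(tf)$ then satisfies
\eq{\label{Q}
12\,Q=\sum_if_i^3(\cH f)_i+u(1-u^2)\sum_{e=(ij)}\pi_e\,\big(\theta_{i\to j}^2+\theta_{j\to i}^2\big)\, .}

The functions $\phi$ and $\psi$ are smooth and even, and $|tf_i|\le1/2$. The Taylor remainder of $\FB(tf)$ after the quartic term is therefore at most $Cdnt^6$ in absolute value. The quadratic term is nonnegative by \eqref{f}, so \eqref{flat} gives $Q\le t^{-2}+Cdnt^2$. The choice $t^2=\epsilon/(4\sqrt n)$ yields
\eq{\label{Qup}Q\le Cd\sqrt n/\epsilon\, .}

\emph{Step 3: the products $\pi_e$ are almost nonnegative.} Let $\pi_e^-=\max(-\pi_e,0)$ and $\eta_e(s)=f^T\cH_e(s)f$. From \eqref{cH} we get $\eta_e'(u)=-2\pi_e$. Choose $C_1$, depending only on $r$, such that $|\eta_e''|\le2C_1$ on $[0,u]$ and $|\pi_e|\le C_1u$.

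Now weaken each edge to $u'_e=u-\pi_e^-/C_1\ge0$. Taylor's formula gives $\eta_e(u)-\eta_e(u'_e)\ge(\pi_e^-)^2/C_1$. By \eqref{mono},
\eq{\label{neg}
\frac1{C_1}\sum_e(\pi_e^-)^2\le f^T(\cH-\cH')f\le f^T\chi^{-1}f=1\, .}
In particular $\sum_e\pi_e^-\le C\sqrt{dn}$.

By \eqref{f}, the first sum in \eqref{Q} is at most $C\sqrt{dn}$ in absolute value. Each term of the second sum is at least $2\pi_e^2-C\pi_e^-$. Together with \eqref{Qup}, this shows that
\eq{\label{pi}\sum_e\pi_e^2\le Cd\sqrt n/\epsilon\, .}

\emph{Step 4: small products force exponential growth.} Let $\tau=\sqrt{\epsilon/2}$ and $U=\{i:|f_i|\ge\tau\}$. By \eqref{f}, $|U|\ge\epsilon n/2$. Call $i\in U$ \emph{terminal} if $|(\cH f)_i|>\tau/2$, or if $i$ belongs to an edge with $|\pi_e|>(1-u)\tau^2/(4d)$. By \eqref{f} and \eqref{pi}, there are at most $Cd^3\sqrt n/\epsilon^3$ terminal vertices.

Suppose that $i\in U$ is not terminal. By \eqref{Hf}, it has a neighbor $j$ with $|\theta_{j\to i}|\ge\tau/(2d)$. The bound on $\pi_{(ij)}$ then gives $|\theta_{i\to j}|\le(1-u)\tau/2$. Since $uf_j=f_i-(1-u^2)\theta_{i\to j}$, we obtain
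\[
|f_j|\ge\kappa\,|f_i|\, ,\qquad\kappa=\frac{r+1}2>1\, .
\]
Thus $j\in U$, and the step can be repeated until a terminal vertex is reached. As $|f|\le1$, this takes at most $L=\ln(1/\tau)/\ln\kappa$ steps.

A ball of radius $L$ has at most $2d^L$ vertices. Hence $\epsilon n/2\le Cd^{L+3}\sqrt n/\epsilon^3$, that is,
\[
\sqrt n\le Cd^{L+3}\epsilon^{-4}\, ,\qquad L=\frac{\ln(2/\epsilon)}{2\ln\kappa}\, .
\]
Both $\ln d$ and $\ln(2/\epsilon)$ are at least $\ln2$. Taking logarithms therefore gives $\ln n\le C\ln d\,\ln(2/\epsilon)$, which is \eqref{count} with $a(r)=1/C$.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Trees, cycles and block models}

On a forest, $\Sigma=0$ and $\cH$ has no negative eigenvalue. Take the complete $(d-1)$-ary tree of depth $L$, with $d\ge3$. All correlations are at least $r^{-2L}$, so
\[
\lambda_1\ge nr^{-2L}\ge n^{1-2\ln r/\ln(d-1)}\, .
\]
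The bound \eqref{count} thus has the right form, up to the value of $a(r)$. Keeping $L$ fixed gives $\lambda_1$ of order $n$ with $d\approx n^{1/L}$. The condition $d=n^{o(1)}$ therefore cannot be replaced by $d\le n^\delta$ for any $\delta>0$.

On a single cycle, let $p=\prod_eu_e$, and let $p_1,p_2$ be the weights of the two arcs between $i$ and $j$. Then $\chi_{ij}=(p_1+p_2)/(1+p)$ and $(\cH^{-1})_{ij}=(p_1+p_2)/(1-p)$. Hence
\eq{\Sigma=\frac{2p}{1+p}\,\chi^{-1}=\big[(\cH^{-1})_{vv}-1\big]\,\cH\, .}
For bounded couplings, \eqref{upper} is thus sharp up to a constant factor on cycles of every length. By monotonicity, $\Sigma$ vanishes only when the edges with positive coupling form a forest. The same formula holds for couplings of either sign, and it makes $\Sigma$ negative definite on a frustrated cycle. The ferromagnetic assumption therefore cannot be dropped.

Consider next the symmetric SBM with $q$ groups, fixed $c_{\rm in},c_{\rm out}>0$ and average degree $c>1$. Fix $r>\sqrt c$. Each negative eigenvalue of $H(r)$ must cross zero as $r$ increases, and so yields a real eigenvalue larger than $r$ of the unweighted non-backtracking matrix \cite{SKZ14,SZ}. With high probability there are at most $q$ of these \cite{BLM}, and the maximum degree is at most $\ln n$. Theorem~\ref{thm:count} then gives $\lambda_{q+1}=o(n)$ with high probability.

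\subsection{Regular graphs}

Let $\mathcal G$ be $d$-regular, with adjacency eigenvalues $\alpha_1\ge\alpha_2\ge\dots$, and let $u_e=1/r$. Corollary~\ref{cor:gap} reads
\eq{\lambda_k\le\frac{r^2-1}{r^2-\alpha_kr+d-1}}
whenever the denominator is positive. If $\alpha_2\le2\sqrt{d-1}$, as for Ramanujan graphs, we get
\eq{\lambda_2\le\frac{r^2-1}{(r-\sqrt{d-1})^2}\qquad\text{for all }r>1\text{ with }r\ne\sqrt{d-1}\, .}
All modes but one are bounded independently of $n$, at the Bethe critical point $r=d-1$ (for $d\ge3$) as well as at low temperature. At the remaining value $r=\sqrt{d-1}$, Theorem~\ref{thm:count} still applies. It was observed in \cite{SKZ14} that the informative eigenvalues of $H(r)$ become positive again when $r$ is small. This return to positivity is thus a rigorous bound on fluctuations at low temperature.

We finally show that a negative eigenvalue need not produce an ordered mode, even when its eigenvector is exactly a partition into communities.

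\begin{proposition}\label{prop:trans}
Let $\mathcal G$ be vertex-transitive of degree $d$, with a uniform coupling $J\ge0$. If $0\le\alpha_k<d/\ln4$, then $\lambda_k\le(1-\alpha_k\ln4/d)^{-1}$, whatever the value of $J$.
\end{proposition}

\begin{proof}
Write $K_e=K_e(0)$. By \eqref{legendre} and Lemmas~\ref{lem:xi} and \ref{lem:K},
\[
\frac{\partial}{\partial J_e}[F(m)-F(0)]\ge\tanh K_e-\xi(K_e;m_i,m_j)=\frac{\partial}{\partial K}\big[\phi(K;m_i,m_j)-\phi(K;0,0)\big]\Big|_{K=K_e}\, .
\]
Both sides vanish at $m=0$, so we can compare their Hessians there:
\[
\frac{\partial}{\partial J_e}f^T\chi^{-1}f\ge\frac{e^{2K_e}}2(f_i-f_j)^2-\frac{e^{-2K_e}}2(f_i+f_j)^2\ge(f_i-f_j)^2-e^{-2K_e}(f_i^2+f_j^2)\, .
\]
Raise all couplings together from $0$ to $J$, and let $\beta=\int_0^J\sum_{j\in\partial i}e^{-2K_{ij}}\,dJ'$. By transitivity $\beta$ does not depend on $i$, and clearly $\beta\le dJ$. Since $d\mathds 1-A\succeq0$,
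\[
\chi^{-1}\succeq(1-\beta)\mathds 1+J(d\mathds 1-A)\succeq\mathds 1-\frac\beta dA\, .
\]
Finally, $e^{-2K_{ij}}\le1-\chi_{ij}$ and $Z(0)\ge e^{J|E|}$, so
\[
n\beta\le2\int_0^J\sum_{(ij)\in E}(1-\chi_{ij})\,dJ'=2\big[J|E|-\ln Z(0)+n\ln2\big]\le n\ln4\, .
\]
The min-max principle concludes the proof.
\end{proof}

Let $\ell$ be a large prime congruent to $1$ modulo $4\cdot29\cdot61$. Let $A_1$ and $A_2$ be the adjacency matrices of the non-bipartite Ramanujan Cayley graphs of ${\rm PSL}_2(\mathbb F_\ell)$ of degrees $62$ and $30$ \cite{LPS}. The matrix
\[
A=\begin{pmatrix}A_1&A_2\\A_2&A_1\end{pmatrix}
\]
defines a vertex-transitive graph of degree $92$ with two assortative groups. It has $\alpha_2=32$, with the vector of $\pm1$ group labels as eigenvector. All further eigenvalues are at most $2\sqrt{61}+2\sqrt{29}<26.4$. Hence $H(25)$ has exactly two negative eigenvalues, and the second one recovers the groups without error. Nevertheless, Proposition~\ref{prop:trans} gives $\lambda_2<2$ at every temperature and for every such $\ell$.

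\section{Conclusion and perspectives}

For ferromagnets, the Bethe Hessian is a lower bound on the exact Hessian on every finite graph and at every temperature. For a fixed uniform coupling and maximum degree $n^{o(1)}$, the number of its negative eigenvalues bounds the number of ordered modes. The interpretation of these eigenvalues as phase transitions is thus rigorous in one direction. In the other direction it can fail: the Bethe Hessian may detect communities along which the ferromagnet never orders.

Two questions remain open. The first is the best exponent in \eqref{count}, for which our proof gives only the order in $d$. The second is whether Theorem~\ref{thm:free} has an analogue for Potts models, where \eqref{DSS} would have to be replaced by another input.

\end{document}
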